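\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}

\title{How Far the Reduction from Network Computation to Functional Index Coding Extends Under Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Gupta and Rajan turn a wired network computation problem into a functional index coding problem. The network has a code exactly when the new problem has a code whose length is the total link capacity. They ask which networks correspond to problems whose side information also consists of functions. Their construction produces such a problem when it is applied to an acyclic network with deterministic interference, and we determine the interference for which it remains correct.

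For links over a finite field, the construction is correct for all networks and demands if and only if the symmetries of the interference act transitively on the joint channel inputs. Otherwise, a single solvable network defeats it at every block length. With unit-capacity links over a prime field, only linear interference qualifies, up to relabeling. Suppose instead that one combining rule may be used in any topology, with each link feeding a fixed argument of the rule. Then the construction is always correct if and only if the rule is a coset map on a product of groups. For every other rule it loses a constant factor in rate on some network, even with vanishing error. The factor is never more than two, and no smaller bound holds for all interference. At block length one, we also give different conversions, in both directions, that need no symmetry.
\end{abstract}

\section{Introduction}

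In network computation, the sinks of a network want functions of messages generated elsewhere \cite{Appu}. The usual model is wired, so that a node reads each incoming link separately. On a shared medium, one transmission may reach several nodes, and a node may learn only a combination of the transmissions that reach it. The combination may be a sum, a maximum, or just the fact that a collision took place. Deterministic networks \cite{ADT} model this by letting each node observe a fixed function of the transmitted symbols.

In index coding \cite{BK}, one transmitter serves clients that already hold some of its messages. Linear combinations were allowed as side information in \cite{LDH}. Arbitrary functions were allowed, both as side information and as demands, in \cite{FICP}, under the name \textit{functional index coding}. The linear case was solved for two clients in \cite{SJ} and for three in \cite{YJ}.

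In \cite{ESG}, linear network coding was reduced to linear index coding, and in \cite{EEL} the linearity assumption was removed. In \cite{GR}, the reduction was carried over to network computation. It introduces an auxiliary message $\hat Y_e$ for each link $e$, and the client representing a node holds the auxiliary messages of that node's incoming links. The network is solvable if and only if there is an index code of length $N_E$, the sum of the link capacities. All side information in this reduction is uncoded. The paper \cite{GR} closes by asking which networks can be converted to and from problems with functional side information.

Networks with interference are the natural candidates. If a node observes $O(Y)$, its client is given $O(\hat Y)$, and the construction is otherwise unchanged. The index code of \cite{GR} adds $\hat Y$ to the vector of link symbols as a one-time pad. When $O$ is linear, a client can remove the pad from the combination that it needs, and the proof goes through. When $O$ is not linear, this particular code may fail, but the transmitter is free to use any other code. We determine when some code succeeds.

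The closest earlier results that we know are the following. In \cite{TIM}, index coding was related to linear interference networks whose transmitters know only the topology. There the side information is uncoded and records the absent links. In \cite{SJ}, two nonlinear broadcast problems with the same entropies were shown to have different capacities, so algebraic structure is known to matter. Latin squares and hypercubes with transitive symmetry groups were studied in \cite{Wilson,Kunen,KP}. To our knowledge, the range of validity of the reduction of \cite{EEL,GR} under interference has not been determined before.

\subsection{Contributions and Organization}

We call the list of functions that nodes can observe a \textit{medium}. Our results are as follows.
\begin{enumerate}
\item In Section~\ref{sec_exact}, we show that the construction is correct for all problems over a medium if and only if the medium has a transitive symmetry group (Theorem~\ref{thm_exact}). The lower bound holds at every block length. It also holds if the sinks' clients receive any other functions of $\hat Y$ with no more values. For unit-capacity links over a prime field, the condition is linearity up to relabeling (Corollary~\ref{cor_prime}).
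\item In Section~\ref{sec_rate}, we fix one combining rule and let the topology vary. The construction is always correct if the rule is a coset map. For every other rule, some solvable unicast network requires a broadcast rate above $N_E$, even with vanishing error (Theorem~\ref{thm_rule}). A loss in rate also occurs for every nonlinear medium with one-bit links. The supremum of the loss over all media is a factor of two (Theorem~\ref{thm_loss}).
\item In Section~\ref{sec_conv}, we give conversions for block length one, the setting of \cite{GR}. Any medium can be handled if links are added and the demands are changed (Proposition~\ref{prop_repair}). In the other direction, any functional index coding problem can be converted into a wired network with two sinks (Proposition~\ref{prop_two}).
\end{enumerate}
The models are defined in Section~\ref{sec_model}, and Section~\ref{sec_disc} lists what remains open.

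\section{Network Model}\label{sec_model}

Throughout, $q$ is a power of a prime $p$, and logarithms and entropies are to base $q$. Functions may take values in any finite set, since such values can be written as vectors over $\F_q$. A \textit{level set} of a function is a nonempty preimage of a value.

\subsection{Network Computation with Interference}

Let $E$ be a finite set of links. Link $e$ carries a symbol $y_e\in\F_q^{n_e}$. Put
\[
\Omega=\prod_{e\in E}\F_q^{n_e},\qquad N_E=\sum_{e\in E}n_e .
\]
A \textit{medium} is a finite list $(O_j)_{j\in J}$ of functions on $\Omega$ that includes the coordinate maps $y\mapsto y_e$. A \textit{view} is a tuple of members of the medium.

A problem $\mathcal F$ over the medium has a tuple $X$ of source messages, each a vector over $\F_q$, and a linearly ordered set of nodes. Each link has a node as its tail. Node $v$ observes a subtuple $X_v$ of $X$ and a view $\phi_v(Y)$ of the link symbols. This view may depend only on links whose tails precede $v$. Each sink $t$ demands a function $G_t(X)$. The networks of \cite{GR} are problems over the medium that consists of the coordinate maps alone.

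A network code of \textit{block length} $k$ handles $k$ realizations of $X$ in $k$ uses of the medium. The functions $O_j$ and $G_t$ are applied letter by letter. A link $e$ with tail $v$ has a kernel $Y_e=f_e(X_v,\phi_v(Y))$. Sink $t$ must recover $G_t(X)$ from $(X_t,\phi_t(Y))$ for every value of $X$. We write $F(X)\in\Omega^k$ for the resulting link symbols.

\subsection{Functional Index Coding}

In a functional index coding problem $\mathcal I$, the transmitter knows a tuple $Z$ of messages. Client $R$ has a function $H_R(Z)$ and wants a function $W_R(Z)$. A code of block length $k$ and \textit{length} $\ell$ maps $k$ realizations of $Z$ to a codeword $\mathcal M(Z)\in\F_q^\ell$. It must admit decoders with
\[
\hat D_R(\mathcal M(Z),H_R(Z))=W_R(Z)
\]
for every client and every input.

We also use the vanishing-error rate $\beta(\mathcal I)$. This is the infimum of $\liminf\ell/k$ over sequences of codes with $k\to\infty$ whose error probability tends to zero on independent uniform messages. Repeating an error-free code shows that every such code has $\ell\geq k\beta(\mathcal I)$.

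\section{From Networks with Interference to Functional Index Coding}\label{sec_exact}

The following is the construction of \cite[Def.~1]{GR}, with each client given what its node observes.

\begin{definition}\label{def_red}
For a problem $\mathcal F$, the problem $\mathcal{I_F}$ has messages $(\hat X,\hat Y)$, where $\hat X$ has the same alphabet as $X$ and $\hat Y\in\Omega$. Its clients are as follows.
\begin{itemize}
\item For each link $e$ with tail $v$, client $R_e$ has $(\hat X_v,\phi_v(\hat Y))$ and wants $\hat Y_e$.
\item For each sink $t$, client $R_t$ has $(\hat X_t,\phi_t(\hat Y))$ and wants $G_t(\hat X)$.
\item Client $R_{\rm all}$ has $\hat X$ and wants $\hat Y$.
\end{itemize}
\end{definition}

One direction of the equivalence holds for every medium, by the argument of \cite{EEL,GR}. The other holds up to a factor of two.

\begin{proposition}\label{prop_basic}
Fix a problem $\mathcal F$ and a block length $k$.

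(a) If $\mathcal{I_F}$ has a code of length $kN_E$, then $\mathcal F$ has a code.

(b) If $\mathcal F$ has a code, then $\mathcal{I_F}$ has a code of length $2kN_E$.
\end{proposition}
\begin{IEEEproof}
(a) Because $R_{\rm all}$ decodes, the map $y\mapsto\mathcal M(x,y)$ is injective for each $x$. Its domain and codomain have the same size. Hence, for every $m\in\F_q^{kN_E}$ and every $x$, there is a unique $\tau_m(x)\in\Omega^k$ with
\begin{equation}\label{eq_tau}
\mathcal M(x,\tau_m(x))=m .
\end{equation}
Fix $m$. Use $\hat D_{R_e}(m,\cdot)$ as the kernel of link $e$ and $\hat D_{R_t}(m,\cdot)$ as the decoder of sink $t$. By induction along the order of the nodes, node $v$ observes $(x_v,\phi_v(\tau_m(x)))$, and its outgoing links carry their components of $\tau_m(x)$. So each sink outputs $G_t(x)$.

(b) Broadcast $\hat Y$ and $F(\hat X)$. Client $R_t$ computes $\phi_t(F(\hat X))$ and applies the decoder of $t$.
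\end{IEEEproof}

\begin{definition}
A \textit{symmetry} of a medium is a permutation $\sigma$ of $\Omega$ such that, for all $j\in J$ and $y,y'\in\Omega$,
\[
O_j(y)=O_j(y')\iff O_j(\sigma y)=O_j(\sigma y').
\]
The medium is \textit{homogeneous} if its group of symmetries is transitive on $\Omega$.

The \textit{forwarding problem} $\mathcal F_0$ has one message $X_e\in\F_q^{n_e}$ for each link $e$, observed only by the tail of $e$. For each $j\in J$, it has a sink that observes only $O_j(Y)$ and demands $O_j(X)$.
\end{definition}

Since the medium includes the coordinate maps, a symmetry permutes the alphabet of each link separately. The forwarding problem is solved by $Y_e=X_e$.

\begin{theorem}\label{thm_exact}
(a) Let the medium be homogeneous. For every problem $\mathcal F$ over it and every block length $k$, $\mathcal F$ has a code if and only if $\mathcal{I_F}$ has a code of length $kN_E$.

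(b) Let the medium not be homogeneous. Then there is no $k$ for which $\mathcal I_{\mathcal F_0}$ has a code of block length $k$ and length $kN_E$. This remains true if the client of sink $j$ holds, in place of $O_j(\hat Y)$, any function $O'_j$ of the block $\hat Y\in\Omega^k$ with at most $|O_j(\Omega)|^k$ values.
\end{theorem}

The pad in part (a) will be a symmetry. There is room in the codeword for only $|\Omega|$ symmetries, so we need the following elementary group-theoretic fact. It is here that we use the prime-power size of $\Omega$.

\begin{lemma}\label{lem_sharp}
Let $\Gamma$ be a transitive permutation group on a set $\Omega$ whose size is a power of $p$. Then every Sylow $p$-subgroup $P$ of $\Gamma$ is transitive. Moreover, there is a subset $S\subseteq P$ such that, for all $y,y'\in\Omega$, exactly one $\sigma\in S$ satisfies $\sigma y=y'$.
\end{lemma}
\begin{IEEEproof}
The stabilizer $P_y$ is a $p$-subgroup of $\Gamma_y$, and $|\Gamma_y|=|\Gamma|/|\Omega|$. Hence $|P_y|\leq|P|/|\Omega|$, and $P$ is transitive.

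Choose normal subgroups $1=P_0<P_1<\dots<P_s=P$ of $P$ with $|P_i/P_{i-1}|=p$. Since $P_i$ is normal in a transitive group, all its orbits have the same size $w_i$, a power of $p$. We construct $S_i\subseteq P_i$ such that, for every $y$, the map $\sigma\mapsto\sigma y$ is a bijection from $S_i$ onto the orbit $P_iy$.

Put $S_0=\{1\}$. If $w_i=w_{i-1}$, put $S_i=S_{i-1}$. Otherwise $w_i\geq pw_{i-1}$. Choose $g\in P_i\setminus P_{i-1}$. For every $y$,
\[
P_iy=\bigcup_{c=0}^{p-1}g^cP_{i-1}y ,
\]
and a comparison of sizes shows that the union is disjoint. So $S_i=\bigcup_{c=0}^{p-1}g^cS_{i-1}$ has the required property. Take $S=S_s$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_exact}]
\textit{Converting a network code into an index code:} By Proposition~\ref{prop_basic}(a), this is all that part (a) requires. Apply Lemma~\ref{lem_sharp} to the symmetry group, and let $S^k$ act on $\Omega^k$ letter by letter. The transmitter sends the unique $\sigma\in S^k$ with
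\[
\sigma\hat Y=F(\hat X).
\]
Since $|S|=|\Omega|$, this takes $kN_E$ symbols.

Given $\sigma$, the values $O_j(\hat Y)$ and $O_j(\sigma\hat Y)$ determine each other. A client representing node $v$ can therefore compute $(\hat X_v,\phi_v(F(\hat X)))$, which is what $v$ observes in the network. From this, $R_t$ obtains $G_t(\hat X)$. Client $R_e$ obtains component $e$ of $\sigma\hat Y$, and hence $\hat Y_e$. Finally, $R_{\rm all}$ computes $\sigma^{-1}F(\hat X)$.

\textit{Obtaining symmetries of $\Omega^k$ from an index code:} Suppose that a code as in part (b) exists. We show that the medium is homogeneous. Define $\tau_m:\Omega^k\to\Omega^k$ by \eqref{eq_tau}. The decoder for sink $j$ gives
\begin{equation}\label{eq_refine}
O_j(x)=\hat D_j\bigl(m,O'_j(\tau_m(x))\bigr),\qquad x\in\Omega^k .
\end{equation}
The values $O_j(x)$, $j\in J$, determine $x$. So $\tau_m$ is injective, and hence a permutation.

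By \eqref{eq_refine}, the partition of $\Omega^k$ into level sets of $O'_j\circ\tau_m$ refines its partition into level sets of $O_j$. The second partition has $|O_j(\Omega)|^k$ classes and the first has no more, so they coincide. It follows that $\tau_{m'}^{-1}\tau_m$ preserves the partition of every $O_j$, for all $m$ and $m'$.

Let $a,b\in\Omega$, and put $\mathbf a=(a,\dots,a)$ and $\mathbf b=(b,\dots,b)$. Fix any $y\in\Omega^k$, and take $m=\mathcal M(\mathbf a,y)$ and $m'=\mathcal M(\mathbf b,y)$. Then $\pi=\tau_{m'}^{-1}\tau_m$ maps $\mathbf a$ to $\mathbf b$.

\textit{Passing from $\Omega^k$ to $\Omega$:} The permutation $\pi$ may mix the $k$ letters. We deal with this by the counting method of Lov\'asz \cite{Lov}.

A \textit{pattern} is a finite set $C$ with a root and with a binary relation $\rho_j$ for each $j\in J$. Let $\hom(C,a)$ count the maps $g:C\to\Omega$ that send the root to $a$ and satisfy $O_j(g(u))=O_j(g(w))$ whenever $(u,w)\in\rho_j$. Let $\mathrm{inj}(C,a)$ count the injective ones.

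The corresponding maps into $\Omega^k$ that send the root to $\mathbf a$ number $\hom(C,a)^k$. Composition with $\pi$ is a bijection from these to the maps that send the root to $\mathbf b$. Hence $\hom(C,a)=\hom(C,b)$ for every pattern $C$. Sorting maps by the partition $\theta$ of $C$ that they induce gives
\[
\hom(C,a)=\sum_\theta\mathrm{inj}(C/\theta,a),
\]
where $C/\theta$ carries the images of the root and of the relations. By induction on $|C|$, we get $\mathrm{inj}(C,a)=\mathrm{inj}(C,b)$.

Now take $C=\Omega$, with root $a$ and $\rho_j=\{(u,w):O_j(u)=O_j(w)\}$. The identity map shows that $\mathrm{inj}(C,a)\geq1$. So some permutation of $\Omega$ sends $a$ to $b$ and maps each finite set $\rho_j$ into itself, hence onto itself. This permutation is a symmetry. Since $a$ and $b$ were arbitrary, the medium is homogeneous.
\end{IEEEproof}

Call a function on $\Omega$ \textit{linear} if its level sets are the cosets of a subspace.

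\begin{corollary}\label{cor_prime}
Let $q=p$ and $n_e=1$ for all $e$. A medium is homogeneous if and only if the symbols of each link can be relabeled so that every $O_j$ is linear.
\end{corollary}
\begin{IEEEproof}
Translations are symmetries of a linear medium. Conversely, let the medium be homogeneous. Its symmetry group lies in $\mathrm{Sym}(\F_p)^E$ and, by Lemma~\ref{lem_sharp}, contains a $p$-group of order at least $p^{|E|}$. This is a Sylow subgroup of $\mathrm{Sym}(\F_p)^E$, so it is conjugate in that group to the group of translations.

After relabeling, therefore, all translations are symmetries. Then $O_j(y)=O_j(y')$ if and only if $y-y'$ lies in the level set of $O_j$ through $0$. That level set is closed under subtraction, so it is a subspace.
\end{IEEEproof}

For a single Latin square, Corollary~\ref{cor_prime} is Wilson's theorem on loops of prime order \cite{Wilson}.

\begin{example}\label{ex_five}
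Let $q=5$. Take two unit links, and let $O(y_1,y_2)$ be the entry in row $y_1$ and column $y_2$ of
\[
\begin{pmatrix}
0&1&2&3&4\\ 1&0&3&4&2\\ 2&3&4&0&1\\ 3&4&1&2&0\\ 4&2&0&1&3
\end{pmatrix}.
\]
For uniform inputs, $(y_1,y_2,O)$ has the same joint entropies as $(y_1,y_2,y_1+y_2)$. However, the upper left corner is a $2\times2$ Latin subsquare. The table of $\lambda y_1+\mu y_2$, with $\lambda\mu\neq0$, has no such subsquare, because its rows $a\neq a'$ would satisfy $2\lambda(a-a')=0$. So this medium is not homogeneous, and the reduction fails for it at every block length. \hfill$\square$
\end{example}

\section{Loss in Broadcast Rate}\label{sec_rate}

Theorem~\ref{thm_exact} does not exclude codes of length $kN_E+o(k)$. In this section we prove losses that are linear in $k$. We first fix the way in which signals combine and let the topology vary.

\begin{definition}
A \textit{rule} is a function $h$ on a product $A_1\times\dots\times A_r$ of link alphabets. In an \textit{$h$-medium}, each link has at most one type $i\in\{1,\dots,r\}$, and links of type $i$ have alphabet $A_i$. Every member other than the coordinate maps has the form $h(y_{e_1},\dots,y_{e_r})$, where $e_i$ has type $i$. A link may occur in several members.

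We call $h$ a \textit{coset rule} if the sets $A_i$ can be given group structures such that the level sets of $h$ are the cosets $La$ of a subgroup $L$ of $A_1\times\dots\times A_r$.
\end{definition}

Linear maps, addition modulo $2^n$, and the product of two elements of a group are coset rules. The integer sum and the maximum of two inputs are not, since their level sets have unequal sizes.

\begin{theorem}\label{thm_rule}
(a) If $h$ is a coset rule, then every $h$-medium is homogeneous, so the equivalence of Theorem~\ref{thm_exact}(a) holds.

(b) If $h$ is not a coset rule, then there are $\varepsilon>0$ and problems $\mathcal F$ over $h$-media, with $N_E$ arbitrarily large, such that $\mathcal F$ has a code of block length one and
\[
\beta(\mathcal{I_F})\geq(1+\varepsilon)N_E .
\]
These problems have one source node and one sink, and the sink demands the source message itself.
\end{theorem}

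Call a view \textit{balanced} if all its level sets have the same size. For uniform $\hat Y\in\Omega$, an unbalanced view $\phi$ satisfies $H(\phi(\hat Y))<\log|\phi(\Omega)|$. The first lemma turns this deficit into a loss in rate. The second shows that only coset rules avoid it.

\begin{lemma}\label{lem_entropy}
Let $\mathcal F$ have a source node that observes $X$ and is the tail of every link. Let its only sink observe a view $\phi$ and demand a function $G(X)$ with at most $|\phi(\Omega)|$ values. Then $\mathcal F$ has a code of block length one, and for uniform $X$ and $\hat Y$,
\[
\beta(\mathcal{I_F})\geq N_E+H(G(X))-H(\phi(\hat Y)).
\]
\end{lemma}
\begin{IEEEproof}
The source node represents the values of $G$ by points in distinct level sets of $\phi$. This is a network code.

Consider index codes with vanishing error, and let $M$ be the codeword. Write $g=H(G(X))$ and $f=H(\phi(\hat Y))$ for the entropies of one letter. Fano's inequality for $R_{\rm all}$ gives
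\[
H(M\mid\hat X)\geq I(M;\hat Y\mid\hat X)\geq kN_E-o(k).
\]
Fano's inequality for the sink's client gives $H(G(\hat X)\mid M)\leq kf+o(k)$. Hence $I(M;\hat X)\geq k(g-f)-o(k)$. The bound follows from $\ell\geq H(M)=I(M;\hat X)+H(M\mid\hat X)$.
\end{IEEEproof}

\begin{lemma}\label{lem_group}
If every view of every $h$-medium is balanced, then $h$ is a coset rule.
\end{lemma}

That groups give balanced (quasi-uniform) families of variables is familiar from \cite{CY}. Lemma~\ref{lem_group} is a converse for the families generated by one rule. For Latin squares it is close to the classical quadrangle criterion for group tables; see also \cite{Matus}.

\begin{IEEEproof}
The argument applies to arbitrary finite sets $A_i$.

\textit{Making $h$ injective in each argument:} Fix $i$. For $a\in A_i$ and a tuple $u$ of the other arguments, put $[a]_u=\{a':h(a',u)=h(a,u)\}$. Take one link of type $i$ and two links of every other type, and consider the view
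\[
\bigl(u,\ u',\ h(a,u),\ h(a,u')\bigr).
\]
Its level set through $(a,u,u')$ has size $|[a]_u\cap[a]_{u'}|$, which must be a constant $d_i$. The case $u=u'$ gives $|[a]_u|=d_i$. Hence $[a]_u=[a]_{u'}$ for all $u$ and $u'$.

So $A_i$ splits into classes of size $d_i$ that do not depend on the other arguments. The rule $h$ induces a rule $\bar h$ on the sets $\bar A_i$ of classes, and $\bar h$ is injective in each argument when the others are fixed.

Every view for $\bar h$ is balanced. Indeed, in the corresponding view for $h$, the size of each level set is multiplied by the same number: a factor $d_i$ for each link of type $i$ whose coordinate map is not in the view. Also, if $\bar h$ is a coset rule with subgroup $L$, then so is $h$, with $A_i\cong\bar A_i\times\mathbb Z_{d_i}$ and subgroup $L\times\prod_i\mathbb Z_{d_i}$. We may therefore assume that $h$ is injective in each argument.

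\textit{Finding the subgroup:} For every $i$ and every $a\in A_i$, take a link $(i,a)$ of type $i$. A joint input is then a tuple $\alpha=(\alpha_1,\dots,\alpha_r)$ of maps $\alpha_i:A_i\to A_i$. Consider the view $\Phi(\alpha)=h\circ\alpha$, which lists the values
\[
h(\alpha_1(a_1),\dots,\alpha_r(a_r)),\qquad a\in A_1\times\dots\times A_r .
\]
We compare two kinds of level sets of $\Phi$.

First let $\alpha$ be constant, with value $c$. If $h\circ\gamma$ is constant, then injectivity in each argument forces every $\gamma_i$ to be constant. So the level set through $\alpha$ has size $|h^{-1}(h(c))|$.

The level set through the identity is $L=\{\gamma:h\circ\gamma=h\}$. If $\gamma\in L$ and $\gamma_i(a)=\gamma_i(a')$, then $h(a,u)=h(a',u)$, so $a=a'$. Thus $L$ consists of tuples of permutations, and it is a group. Since $\Phi$ is balanced, every level set of $h$ has size $|L|$.

Suppose that $\gamma\in L$ fixes a point $c$. Let $u$ be the tuple obtained by deleting $c_i$ from $c$. Then $h(\gamma_i(a),u)=h(a,u)$ for all $a$, so $\gamma_i$ is the identity. This holds for every $i$. Hence every orbit of $L$ on $A_1\times\dots\times A_r$ has size $|L|$. Each orbit lies in a level set of $h$, so the orbits are exactly the level sets.

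\textit{Finding the groups:} Fix $i$ and $a,b\in A_i$. Append to $\Phi$ the symbols on the links $(i,a)$ and $(i,b)$. The level set of the new view through the identity is
\[
\{\gamma\in L:\gamma_i(a)=a,\ \gamma_i(b)=b\}.
\]
Its level set through a constant $c$ with $c_i=a$ consists of the constants $c'\in Lc$ with $c'_i=a$. It therefore has the same size as
\[
\{\gamma\in L:\gamma_i(a)=a\}.
\]
The first displayed set is contained in the second, and the view is balanced, so the sets are equal. Thus, for $\gamma\in L$, if $\gamma_i$ fixes one point then it fixes every point.

The projection $L_i$ of $L$ therefore acts freely on $A_i$. Choose a set $T_i$ of orbit representatives and give it any group structure. The bijection $(g,t)\mapsto g(t)$ identifies the group $L_i\times T_i$ with $A_i$, and $L_i$ acts by left multiplication. Then $L$ is a subgroup of $\prod_iA_i$, and its orbits are its cosets $Lc$.
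\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_rule}]
(a) We have $h(a)=h(b)$ if and only if $ab^{-1}\in L$. So multiplying the symbol of one typed link on the right by a fixed group element is a symmetry. Any permutation of the alphabet of an untyped link is also a symmetry. These maps generate a transitive group.

(b) By Lemma~\ref{lem_group}, some $h$-medium has an unbalanced view $\phi$. Let $N$ be its total link capacity, and put $\delta=\log|\phi(\Omega)|-H(\phi(\hat Y))>0$. Take $c$ disjoint copies of this medium, so that $N_E=cN$. Let the sink observe all $c$ copies of $\phi$ and demand $X\in\F_q^n$, where $n=\lfloor c\log|\phi(\Omega)|\rfloor$. By Lemma~\ref{lem_entropy}, the problem has a code of block length one and $\beta(\mathcal{I_F})\geq N_E+c\delta-1$. Take $\varepsilon=\delta/(2N)$ and $c\geq2/\delta$.
\end{IEEEproof}

\begin{remark}
For a rule that is not a coset rule, the reduction cannot be repaired by replacing $N_E$ with another length that is independent of the demands. In the proof above, take $c$ so large that $\beta>N_E+1$, and add a one-symbol message $X'$ that no node observes. If the sink demands $X$, the network is solvable, but there is no index code of length $N_E+1$. If it demands $X'$, the network is unsolvable, but $(\hat Y,\hat X')$ is an index code of that length.
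\end{remark}

A rule need not be a coset rule to give a homogeneous medium when it is used only once. The next example shows this with a loop of the kind studied in \cite{Kunen}.

\begin{example}
Let $q$ be odd. For $a,b\in\F_q^2$, put
\[
h(a,b)=(h_1,h_2)=(a_1+b_1,\ a_2+b_2+a_1^2b_1).
\]
For $t\in\F_q$, the substitution
\[
a\mapsto(a_1,\ a_2-ta_1^2),\qquad b\mapsto(b_1+t,\ b_2)
\]
changes $h$ to $(h_1+t,h_2)$. The substitution
\[
a\mapsto(a_1+t,\ a_2+ta_1^2),\quad b\mapsto(b_1,\ b_2+tb_1^2-t^2b_1)
\]
changes $h$ to $(h_1+t,h_2+th_1^2)$. Together with the translations of $a_2$ and $b_2$, these symmetries generate a transitive group. So the reduction is correct whenever $h$ is applied to disjoint pairs of links.

Now let each link occur twice, in the view
\[
\bigl(h(a,b),\ h(a,b'),\ h(a',b),\ h(a',b')\bigr).
\]
Any two of $a$, $b$ and $h(a,b)$ determine the third, so the level set through $0$ has $q^2$ points. The view determines $a_1-a'_1$ and $b_1-b'_1$. The alternating sum of its second coordinates is $(a_1^2-a_1'^2)(b_1-b'_1)$. When both differences are nonzero, the view therefore determines $a_1$, and the level set has at most $q$ points. The view is unbalanced, so sharing links causes a loss in rate. \hfill$\square$
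\end{example}

We now return to a fixed medium, and also determine the largest possible loss.

\begin{theorem}\label{thm_loss}
(a) Let $q=2$ and $n_e=1$ for all $e$. If some member of a medium is not linear, then some problem $\mathcal F$ over that medium has a code of block length one and satisfies $\beta(\mathcal{I_F})>N_E$.

(b) For every $q$, the supremum of $\beta(\mathcal{I_F})/N_E$ over all media and all solvable problems $\mathcal F$ equals $2$.
\end{theorem}
\begin{IEEEproof}
(a) Suppose that all views are balanced, and fix $j$. For $I\subseteq E$, let $1_I$ be its indicator vector. Put $\chi_y(I)=1$ if $O_j(y+1_I)=O_j(y)$, and $\chi_y(I)=0$ otherwise. The level set through $y$ of the view $(O_j,(y_e)_{e\notin I})$ has size $\sum_{I'\subseteq I}\chi_y(I')$. This sum does not depend on $y$. By induction on $|I|$, neither does $\chi_y(I)$. So all translations are symmetries, and every $O_j$ is linear, as in Corollary~\ref{cor_prime}. (Compare the linearity of binary almost affine codes \cite{SA}.)

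A nonlinear medium therefore has an unbalanced view $\phi$. Choose $G:\F_2^n\to\phi(\Omega)$ with level sets as equal in size as possible. As $n$ grows, $H(G(X))$ tends to $\log|\phi(\Omega)|$, which exceeds $H(\phi(\hat Y))$. Apply Lemma~\ref{lem_entropy}.

(b) The upper bound is Proposition~\ref{prop_basic}(b). For the lower bound, let $n\geq2$ and $s=\lceil\log n\rceil$. Take $n+s$ unit links carrying $(y,z)\in\F_q^n\times\F_q^s$. The sink observes $y$ if $z=0$ and observes $0$ otherwise. This view has $q^n$ values, and its entropy is at most $1+nq^{-s}\leq2$. Let the sink demand $X\in\F_q^n$. Lemma~\ref{lem_entropy} gives
\[
\beta(\mathcal{I_F})\geq N_E+n-2=2N_E-s-2 ,
\]
and $s/N_E\to0$ as $n\to\infty$.
\end{IEEEproof}

\section{Conversions Without Symmetry at Block Length One}\label{sec_conv}

The lower bounds above concern Definition~\ref{def_red}, whose length does not depend on how many combinations are observed. At block length one, an arbitrary medium can be handled by paying for each combination. Let $J_0\subseteq J$ index the members other than the coordinate maps, and write the values of $O_j$ as vectors in $\F_q^{m_j}$.

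\begin{proposition}\label{prop_repair}
From any problem $\mathcal F$, one can construct a problem $\mathcal F'$ over a medium of coordinate maps with the following property. At block length one, $\mathcal F$ has a code if and only if $\mathcal I_{\mathcal F'}$ has a code of length $N_E+\sum_{j\in J_0}m_j$.
\end{proposition}
\begin{IEEEproof}
Add messages $B\in\F_q$, $U\in\Omega$, and $V_j\in\F_q^{m_j}$ for $j\in J_0$. All original nodes observe them. For each $j\in J_0$, add a relay that observes only $V_j$ and the links on which $O_j$ depends. It is the tail of a new link $e_j$ of capacity $m_j$. Nodes that observed $O_j$ now observe $Y_{e_j}$ instead.

An original sink demands $G_t(X)$ if $B=0$, and a constant otherwise. For each link $e$, old or new, add a test sink that observes only $B$ and $Y_e$. It demands $0$ if $B=0$. Otherwise it demands $U_e$ if $e$ is old, and $O_j(U)+V_j$ if $e=e_j$. By Theorem~\ref{thm_exact}(a), it suffices to show that $\mathcal F'$ has a code exactly when $\mathcal F$ does.

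Given a code for $\mathcal F$, let relay $j$ send $O_j(Y)+V_j$. If $B=0$, the original nodes subtract $V_j$ and run the code. Otherwise they send $Y_e=U_e$. This is a code for $\mathcal F'$.

Conversely, take a code for $\mathcal F'$. For $B=1$, each test decoder maps its link alphabet onto itself, so it is a permutation. Relabel the links to make these permutations the identity. Then $B=1$ forces $Y_e=U_e$ on the old links and $Y_{e_j}=O_j(U)+V_j$ on the new ones. Since $U$ and $V_j$ are arbitrary, the kernel of relay $j$ is $(y,V_j)\mapsto O_j(y)+V_j$. The relay does not observe $B$, so it uses the same kernel when $B=0$. Setting $B$, $U$ and all $V_j$ to zero gives a code for $\mathcal F$.
\end{IEEEproof}

For the reverse direction, \cite[Prop.~1]{GR} converts a problem with uncoded side information, together with a length, into an equivalent wired network with one sink per client. Combined with the next proposition, it covers arbitrary side information and needs only two sinks. The two clients below play the roles of the two provers in the standard constraint-versus-variable test \cite{FRS}.

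\begin{proposition}\label{prop_two}
Let $\mathcal I$ be any functional index coding problem and let $\ell\geq1$. One can construct a problem $\mathcal I'$ with two clients, each holding one uncoded message, with the following property. At block length one, $\mathcal I$ has a code of length $\ell$ if and only if $\mathcal I'$ has a code of length $2\ell$.
\end{proposition}
\begin{IEEEproof}
Join two inputs $z,z'$ of $\mathcal I$ by an edge if some client has $H_R(z)=H_R(z')$ and $W_R(z)\neq W_R(z')$. Codes of length $\ell$ are the proper colorings of this graph with $Q=q^\ell$ colors \cite{FICP}. Identify the colors with $\F_Q$.

The problem $\mathcal I'$ has three messages. The first is a pair $(z,z')$ of inputs of $\mathcal I$, held by client~1. The second is an input $w$ of $\mathcal I$, held by client~2. The third is a pair $(c,c')\in\F_Q^2$.

Call a realization \textit{active} if $zz'$ is an edge and $w\in\{z,z'\}$. On an active realization, client~1 wants $(c,c')$. Client~2 wants $(c,b)$ if $w=z$ and $(c',b)$ if $w=z'$, where the bit $b$ is $1$ exactly when $c\neq c'$. On other realizations, both clients want $(0,0)$.

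Let $\kappa$ be a proper coloring. On an active realization, send the unique affine map $A$ of $\F_Q$ with $A(\kappa(z))=c$ and $A(\kappa(z'))=c'$. Otherwise send the zero map. This takes $2\ell$ symbols. Client~1 outputs $(A(\kappa(z)),A(\kappa(z')))$. Client~2 outputs $A(\kappa(w))$ and a bit indicating whether $A$ is nonconstant.

Conversely, take a code of length $2\ell$ for $\mathcal I'$. For an edge $zz'$ and either choice of $w\in\{z,z'\}$, the encoder is a bijection from pairs $(c,c')$ to codewords. In both cases its inverse is the decoder of client~1 at $(z,z')$. So for every codeword $m$, client~2 outputs the same bit at $z$ and at $z'$. If this bit is $1$, it outputs different colors there. In each connected component that has an edge, choose a codeword that gives the bit $1$ on one edge. The bit is then $1$ throughout the component, and the outputs of client~2 color the component properly.
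\end{IEEEproof}

\section{Discussion}\label{sec_disc}

We have determined how far the construction of \cite{GR} extends when interference is represented by functional side information. For a fixed medium, it is correct for all problems exactly when the medium is homogeneous. For a fixed rule in arbitrary topologies, it is always correct exactly when the rule is a coset rule, and long blocks and vanishing error do not enlarge this class.

Two questions remain. The first is whether every medium that is not homogeneous causes a loss in rate. We have proved this for one-bit links, and the same proof applies to any medium with an unbalanced view. For the medium of Example~\ref{ex_five}, we have shown only that length $kN_E$ is never attained. The second is whether a different construction can represent an arbitrary medium by one index coding problem at all block lengths simultaneously. Our proof of Proposition~\ref{prop_repair} does not give this, because the message $B$ may vary within a block.

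\begin{thebibliography}{99}
\bibitem{Appu} R. Appuswamy, M. Franceschetti, N. Karamchandani, and K. Zeger, ``Network coding for computing: Cut-set bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{ADT} A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{LDH} N. Lee, A. G. Dimakis, and R. W. Heath, ``Index coding with coded side-information,'' \emph{IEEE Commun. Lett.}, vol.~19, 2015.
\bibitem{FICP} A. Gupta and B. S. Rajan, ``Error-correcting functional index codes, generalized exclusive laws and graph coloring,'' in \emph{Proc. IEEE ICC}, 2016.
\bibitem{SJ} H. Sun and S. A. Jafar, ``On the capacity of computation broadcast,'' arXiv:1903.07597, 2019.
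\bibitem{YJ} Y. Yao and S. A. Jafar, ``The capacity of 3 user linear computation broadcast,'' arXiv:2206.10049, 2022.
\bibitem{ESG} S. El Rouayheb, A. Sprintson, and C. Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{EEL} M. Effros, S. El Rouayheb, and M. Langberg, ``An equivalence between network coding and index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{GR} A. Gupta and B. S. Rajan, ``A relation between network computation and functional index coding problems,'' arXiv:1603.05365, 2016.
\bibitem{TIM} S. A. Jafar, ``Topological interference management through index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{Wilson} R. L. Wilson, Jr., ``Isotopy-isomorphy loops of prime order,'' \emph{J. Algebra}, vol.~31, 1974.
\bibitem{Kunen} K. Kunen, ``The structure of conjugacy closed loops,'' \emph{Trans. Amer. Math. Soc.}, vol.~352, 2000.
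\bibitem{KP} D. S. Krotov and V. N. Potapov, ``Constructions of transitive latin hypercubes,'' \emph{European J. Combin.}, vol.~54, 2016.
\bibitem{Lov} L. Lov\'asz, ``Operations with structures,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~18, 1967.
\bibitem{CY} T. H. Chan and R. W. Yeung, ``On a relation between information inequalities and group theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{Matus} F. Mat\'u\v{s}, ``Matroid representations by partitions,'' \emph{Discrete Math.}, vol.~203, 1999.
\bibitem{SA} J. Simonis and A. Ashikhmin, ``Almost affine codes,'' \emph{Des. Codes Cryptogr.}, vol.~14, 1998.
\bibitem{FRS} L. Fortnow, J. Rompel, and M. Sipser, ``On the power of multi-prover interactive protocols,'' \emph{Theoret. Comput. Sci.}, vol.~134, 1994.
\end{thebibliography}

\end{document}
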